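# Exact limits of generalization-optimized replay from a Hebbian notebook

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sun et al. [22] argue that a linear student trained by suitably stopped replay from a Hebbian notebook generalizes almost as well as the Bayes-optimal learner. Their analysis averages away the crosstalk between memories. We keep the crosstalk and solve their model (Gaussian linear teacher, finite positive signal-to-noise ratio, high-dimensional limit) at any load β of memories per notebook neuron.

We find the exact minimal generalization error over all learning rules, linear or not, that use the replayed data only through the batch loss. With exact retrieval of the memory indices and β > 0, this error strictly exceeds the Bayes error. Crosstalk costs at most a factor (1+5β+β²)/(1+β) in data, and this factor is sharp when data are plentiful. With enough data or enough noise, an online student without a notebook beats all of these rules.

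We then give a feedback policy that uses the same Hebbian synapses, with graded activity and inhibitory feedback. It converges to the Bayes estimator given those synapses at every network size. In the high-dimensional limit it attains the full Bayes error whenever β ≤ 1.

## 1 The teacher, student and notebook networks

We use the model of Sun et al. [22], with weights and outputs written as columns. Equation numbers attributed to [22] refer to its supplement.

**Teacher Network.** The input matrix $X\in\mathbb R^{N\times P}$ has i.i.d. $\mathcal N(0,1/N)$ entries. The outputs are
$$y=X^T\bar w+\epsilon,\qquad \bar w\sim\mathcal N(0,\sigma_w^2I),\qquad \epsilon\sim\mathcal N(0,\sigma^2I),$$
with $X,\bar w,\epsilon$ independent. We normalize $\sigma_w^2+\sigma^2=1$ and assume $0<\mathcal S<\infty$ for the signal-to-noise ratio (SNR) $\mathcal S=\sigma_w^2/\sigma^2$.

**Student Network.** Weights $w$ have generalization error $\sigma^2+\mathcal R(w)$, where
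$$\mathcal R(w)=\|w-\bar w\|^2/N$$
is the *excess error*.

**Notebook Network.** The $P$ memory indices are the columns of $\xi\in\{0,1\}^{M\times P}$. They are independent of each other and of the teacher, and each is uniform among the vectors with $aM$ ones, where $a\in(0,1)$ is fixed. Put $\Xi=\xi-a$ and $D=Ma(1-a)$. The Hebbian synapses are
$$U_x=\Xi X^T,\quad U_y=\Xi y,\quad V_x=X\Xi^T/D,\quad V_y=y^T\Xi^T/D,\quad J_0=\Xi\Xi^T/D. \tag{1}$$
The recurrent weights in [22] are $J_0$ with global inhibition added and the diagonal removed.

The columns of $\Xi$ sum to zero. Retrieving all $P$ indices exactly, as assumed in [22], therefore reactivates the inputs $XG$ and the outputs $Gy$, where
$$G=\Xi^T\Xi/D .$$
The off-diagonal entries of $G$ are the crosstalk.

## 2 Learning setting

Asymptotic statements refer to $N,P,M\to\infty$ with $P/N\to\alpha\in(0,\infty)$ and $P/M\to\beta\in(0,\infty)$. Expectations $\mathbb E$ are over $X,\bar w,\epsilon$, with the indices held fixed.

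**The replay loss.** Batch replay trains the student on
$$L(w)=(y-X^Tw)^TK(y-X^Tw)=w^THw-2b^Tw+\ell, \tag{2}$$
where $H=XKX^T$, $b=XKy$ and $\ell=y^TKy$. Exact retrieval gives $K=G^2$. More generally, replayed notebook states with second-moment matrix $C$ give $K\propto\Xi^TC\Xi$, which includes imperfect and biased retrieval. We allow any deterministic positive semidefinite $K$ satisfying the following condition.

**(A)** The norms $\|K\|$ are bounded, the eigenvalue distribution of $K$ converges to some $\nu\ne\delta_0$, and $\operatorname{rank}K/P\to\nu((0,\infty))$.

Brackets $\langle\cdot\rangle$ denote averages over independent $k,k'\sim\nu$. We write
$$\mu_j=\langle k^j\rangle,\quad v=\mu_2-\mu_1^2,\quad c=\mu_2/\mu_1^2,\quad k_+=\max\operatorname{supp}\nu,\quad \alpha_+=\alpha\,\nu((0,\infty)).$$

**The replay spectrum.** We use two published facts.

1. The eigenvalue distribution of $H$ converges almost surely to a compactly supported law $\rho$ [15, 17]. Its transform $m(z)=\int\rho(d\lambda)/(\lambda-z)$ satisfies
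$$\frac1{m(z)}=-z+\alpha\Big\langle\frac{k}{1+km(z)}\Big\rangle. \tag{3}$$
2. For $\lambda>0$ the limit $m(\lambda)=m(\lambda+i0)$ exists and is continuous, and $\rho$ has density $\operatorname{Im}m(\lambda)/\pi$ on $(0,\infty)$ [18].

By standard Gaussian bounds, $\|X\|$ has uniformly bounded moments of every order. We fix $\Lambda$ such that $\|H\|>\Lambda$ has exponentially small probability.

**The Bayes benchmark.** Given the true examples, the posterior mean is ridge regression with penalty $1/\mathcal S$. Its limiting excess error $r=r(\alpha)$ is the root in $(0,\sigma_w^2)$ of
$$\frac1r=\frac1{\sigma_w^2}+\frac{\alpha}{\sigma^2+r}. \tag{4}$$
See [1, 2]. Equation (102) of [22] is $\sigma^2+r(\alpha)$.

## 3 Interaction policies & performance

The central claim of [22] has two steps. First, the gradient at a fixed $w$, averaged over $\xi$, is proportional to the gradient on the true examples, so replay is treated as though $K=I$. Second, early stopping then comes close to $r(\alpha)$. However, one realization of $\xi$ is used throughout consolidation, and the trajectory depends on it. We compare four policies without averaging over $\xi$.

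**Generalization-optimized Replay.** The student follows gradient flow on (2) and stops early. Section 5 gives its exact learning curve at every load.

**Loss-based Replay.** The student weights are any measurable function of $(H,b,\ell)$, the model parameters, $K$, and independent randomness. This class contains the previous policy. It also contains every batch learning-rate schedule, momentum scheme, penalty, and stopping rule computed from $L$. Theorem 1 finds its exact optimum, and Theorem 2 gives the price in data.

**Online Student.** Each true example is used once, with the optimal learning rate of [22]. Corollary 1 gives two regimes in which this beats every loss-based policy.

**Feedback Replay.** Graded activity circulates through the synapses (1) until it settles. Theorem 3 shows that crosstalk then slows convergence but, for $\beta\le1$, does not change the limiting error.

## 4 Statistics of notebook reactivation

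Let $\mathrm{MP}_\beta$ be the Marchenko–Pastur law with mean one and ratio $\beta$. It has mass $(1-1/\beta)_+$ at zero and bulk edges $(1\pm\sqrt\beta)^2$.

**Lemma 1.** For almost every sequence of indices, $G$ satisfies (A) with limit $\mathrm{MP}_\beta$. Hence $K=G^2$ satisfies (A), with
$$\mu_1=1+\beta,\quad v=\beta(1+\beta)(4+\beta),\quad c=\frac{1+5\beta+\beta^2}{1+\beta},\quad k_+=(1+\sqrt\beta)^4. \tag{5}$$

*Proof.* The entries of one column are negatively associated [7]. Hoeffding's lemma therefore gives $\langle e^{q^T(\xi^\mu-a)}\rangle_\xi\le e^{\|q\|^2/8}$ when the entries of $q$ have one sign. Splitting a general $q$ by sign and applying Cauchy–Schwarz gives the bound $e^{\|q\|^2/4}$.

Thus $\Pr(q^T\Xi z>s)\le e^{-s^2}$ for unit vectors $q,z$. A union bound over $1/4$-nets gives
$$\Pr\big(\|\Xi\|>4\sqrt{M+P}\big)\le(9e^{-4})^{M+P}.$$
By Borel–Cantelli, $\|G\|$ is almost surely bounded.

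We can generate $\xi$ from an i.i.d. Bernoulli($a$) matrix $\xi'$ by flipping uniformly chosen surplus ones or zeros in each column. By Hoeffding's inequality, eventually every column needs at most $M^{2/3}$ flips, so $\|\xi-\xi'\|_F^2/(PD)\to0$. The Hoffman–Wielandt inequality for singular values then transfers the Marchenko–Pastur law from $\xi'-a$ to $\Xi$.

Weak convergence gives $\liminf\operatorname{rank}G/P\ge\min(1,1/\beta)$, and $\operatorname{rank}G\le\min(P,M)$ gives the reverse bound. Finally, the second and fourth moments of $\mathrm{MP}_\beta$ are $1+\beta$ and $1+6\beta+6\beta^2+\beta^3$, which yields (5). ∎

## 5 Generalization-optimized Replay Policy

A *filter* is a bounded continuous function $f$ on $[0,\infty)$, and it defines the student $w=f(H)b$. The flow $\dot w=b-Hw$ started at zero has filter $f_t(\lambda)=(1-e^{-\lambda t})/\lambda$. Put
$$n=XK\epsilon,\qquad B=XK^2X^T .$$
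Then $b=H\bar w+n$. Given $X$, the vector $n\sim\mathcal N(0,\sigma^2B)$ is independent of $\bar w$.

**Proposition 1.** Assume (A). Let $\chi$ be the measure $|m(\lambda)|^{-2}\rho(d\lambda)$ on $(0,\infty)$. For every filter $f$, the excess error converges in probability and in mean to
$$R(f)=\sigma_w^2\int(1-\lambda f)^2d\rho+\sigma^2\int f^2d\chi. \tag{6}$$
In particular, the limiting generalization error after replay for time $t$ is
$$\sigma^2+\sigma_w^2\int e^{-2\lambda t}\rho(d\lambda)+\sigma^2\int_{\lambda>0}\frac{(1-e^{-\lambda t})^2}{\lambda^2|m(\lambda)|^2}\rho(d\lambda). \tag{7}$$

For $K=I$, Eq. (3) gives $|m(\lambda)|^2=1/\lambda$ in the bulk. Then (7) reduces to Eq. (94) of [22] with zero initial weights, a curve derived in [9, 2]. The weight $|m|^{-2}$ is the analogue here of the eigenvector formula of Ledoit and Péché [12], and we obtain it by their method.

*Proof.* Define $\chi_N$ by $\int g\,d\chi_N=\operatorname{tr}[g(H)B]/N$. By rotational invariance we may take $K$ diagonal, with entries $k_\mu$. For $\omega>0$, the Sherman–Morrison formula gives
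$$\int\frac{d\chi_N}{\lambda+\omega}=\frac1N\sum_\mu\frac{k_\mu^2t_\mu}{1+k_\mu t_\mu},\qquad t_\mu=x_\mu^T(H-k_\mu x_\mu x_\mu^T+\omega)^{-1}x_\mu ,$$
where $x_\mu$ is column $\mu$ of $X$.

Given the other columns, $t_\mu$ has variance at most $2/(N\omega^2)$. Its conditional mean is within $1/(N\omega)$ of $\operatorname{tr}(H+\omega)^{-1}/N$. Hence $t_\mu\to m_\omega:=m(-\omega)$ in $L^2$, uniformly in $\mu$.

The functions $1/(\lambda+\omega)$ span a dense subspace of $C[0,\Lambda]$. So $\chi_N$ converges weakly, in probability, to a measure $\chi$ with
$$\int\frac{d\chi}{\lambda+\omega}=\alpha\Big\langle\frac{k^2m_\omega}{1+km_\omega}\Big\rangle=\alpha\mu_1+\omega-\frac1{m_\omega}, \tag{8}$$
where the last step uses (3).

Since $B\preceq\|K\|H$, the measure $\chi$ is bounded by a constant times $\lambda\rho(d\lambda)$, so it is absolutely continuous. Continuing (8) analytically and applying Stieltjes inversion gives the density $\operatorname{Im}(-1/m)/\pi$. Thus $d\chi=|m|^{-2}d\rho$ on $(0,\infty)$.

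Finally, $\bar w-f(H)b=(I-Hf(H))\bar w-f(H)n$. Given $X$, its squared norm divided by $N$ is a Gaussian quadratic form. The conditional variance is $O(1/N)$ times a polynomial in $\|X\|$, and the conditional mean converges to (6). ∎

The same computation shows that, for any bounded continuous $\varphi$,
$$\frac1N\mathbb E\|\varphi(H)(\bar w-f(H)b)\|^2\to\sigma_w^2\int\varphi^2(1-\lambda f)^2d\rho+\sigma^2\int\varphi^2f^2d\chi. \tag{9}$$

We also need the quantities
$$u_\omega(k)=\frac{km_\omega}{1+km_\omega},\qquad s_\omega=\alpha\langle u_\omega\rangle .$$
Equation (3) says that $\omega m_\omega=1-s_\omega$. As $\omega\downarrow0$, either $m_\omega\to\infty$ and $s_\omega\to\alpha_+\le1$, or $m_\omega$ stays bounded and $s_\omega\to1<\alpha_+$. As $\omega\to\infty$, $s_\omega\to0$. Therefore
$$\rho(\{0\})=(1-\alpha_+)_+,\qquad s_\omega\text{ takes every value in }(0,\min(1,\alpha_+)). \tag{10}$$

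## 6 Loss-based Replay Policy

This section determines the best error available from any use of the replay loss.

**Theorem 1.** Assume (A). The minimum of $\mathbb E\mathcal R(w)$ over all loss-based policies converges to
$$R_*=\sigma_w^2\int\frac{\rho(d\lambda)}{1+\mathcal S\lambda^2|m(\lambda)|^2}, \tag{11}$$
where the integrand equals one at $\lambda=0$. Moreover, $R_*=\inf_fR(f)$, the infimum being over filters.

Let $\mathcal F$ be the σ-field generated by $(H,b,\ell)$. The best policy is $\hat w=\mathbb E[\bar w\mid\mathcal F]$. The best prediction of a new output is $\hat w^Tx$, so the theorem also covers students that are nonlinear in $x$.

The difficulty is that $H$ does not determine $B$. Given $H$, the noise $n$ is in general a mixture of Gaussians, and $\hat w$ need not be linear in $b$. We show that it becomes linear in the limit.

### 6.1 A deformation that preserves the replay loss

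Fix an antisymmetric $N\times N$ matrix $\Omega$, and consider the vector field
$$\delta X=H\Omega X,\qquad\delta\bar w=-\Omega n,\qquad\delta\epsilon=0 .$$
Along this field, $\delta H=H\Omega H+H\Omega^TH=0$ and $\delta n=H\Omega n$. Hence $\delta b=H\delta\bar w+\delta n=0$. Since $\ell=\bar w^TH\bar w+2\bar w^Tn+\epsilon^TK\epsilon$, we also have
$$\delta\ell=-2\bar w^TH\Omega n-2n^T\Omega n+2\bar w^TH\Omega n=0 .$$
The field therefore preserves the whole loss.

It is also divergence free. The component $\delta\bar w$ does not depend on $\bar w$. Differentiating the three factors of $X$ in $XKX^T\Omega X$ contributes $N$, $1$ and $P$ times $\operatorname{tr}(H\Omega)$, and this trace is zero.

Put $\Sigma=XX^T$. Gaussian integration by parts [21] gives, for smooth $F$ with polynomially bounded value and derivatives,
$$\mathbb E[\delta F]=\mathbb E\big[F\,\big(N\operatorname{tr}(H\Omega\Sigma)-\bar w^T\Omega n/\sigma_w^2\big)\big].$$
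Take $F=\psi(H,b,\ell)\,q^Tn$, with $q$ a fixed vector and $\psi$ any smooth compactly supported function. Since $\delta\psi=0$,
$$\mathbb E\Big[q^TH\Omega n-(q^Tn)\big(N\operatorname{tr}(H\Omega\Sigma)-\bar w^T\Omega n/\sigma_w^2\big)\Bigm|\mathcal F\Big]=0. \tag{12}$$
This identity is bilinear in $(q,\Omega)$. It remains valid when $q$ and $\Omega$ are bounded measurable functions of $H$.

Let $e_i$ be measurably chosen orthonormal eigenvectors of $H$, with eigenvalues $\lambda_i$. In the rest of Section 6, subscripts denote coordinates in this basis. Taking $q=e_j$ and $\Omega=e_ie_j^T-e_je_i^T$ in (12) gives
$$\mathbb E\Big[\lambda_jn_i-\frac{n_j^2\bar w_i}{\sigma_w^2}\Bigm|\mathcal F\Big]
=\mathbb E\Big[\delta_{ij}\lambda_in_i-N(\lambda_i-\lambda_j)\Sigma_{ij}n_j-\frac{n_in_j\bar w_j}{\sigma_w^2}\Bigm|\mathcal F\Big]. \tag{13}$$

### 6.2 Averaging over nearby eigenvalues

Let $\kappa_\eta(x)=\eta/(x^2+\eta^2)$ for $\eta>0$, and define
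$$A_N(\lambda)=\frac1N\sum_j\kappa_\eta(\lambda-\lambda_j)\lambda_j,\qquad C_N(\lambda)=\frac1N\sum_j\kappa_\eta(\lambda-\lambda_j)n_j^2,$$
$$Z_N(\lambda)=\frac1N\sum_j\kappa_\eta(\lambda-\lambda_j)n_j\bar w_j,\qquad T_{ij}=(\lambda_i-\lambda_j)\kappa_\eta(\lambda_i-\lambda_j)\Sigma_{ij}.$$
Multiply (13) by $\kappa_\eta(\lambda_i-\lambda_j)/N$ and sum over $j$:
$$\mathbb E\Big[A_N(\lambda_i)n_i-\frac{C_N(\lambda_i)\bar w_i}{\sigma_w^2}\Bigm|\mathcal F\Big]
=\mathbb E\Big[\frac{\lambda_in_i}{N\eta}-(Tn)_i-\frac{Z_N(\lambda_i)n_i}{\sigma_w^2}\Bigm|\mathcal F\Big]. \tag{14}$$

For fixed $\lambda$ and $\eta$, the quadratic-form argument of Proposition 1 gives the following limits in probability:
$$A_N\to A_\eta(\lambda)=\int\kappa_\eta(\lambda-x)\,x\,\rho(dx),\qquad C_N\to C_\eta(\lambda)=\sigma^2\int\kappa_\eta(\lambda-x)\chi(dx),\qquad Z_N\to0 .$$
The three random functions and their derivatives are bounded by an $\eta$-dependent constant times $\|H\|+\|n\|^2/N+\|\bar w\|^2/N$. This quantity has bounded moments of every order. So the supremum over $[0,\Lambda]$ of each deviation tends to zero in every $L^p$.

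It remains to control $Tn$. The matrix $T$ depends only on $X$, so
$$\frac1N\mathbb E\|Tn\|^2\le\frac{\sigma^2}N\mathbb E\big[\|B\|\,\|T\|_F^2\big]=\sigma^2\int\big(x\kappa_\eta(x)\big)^2\pi_N(dx),$$
where
$$\pi_N=\mathbb E\Big[\frac{\|B\|}{N}\sum_{i,j}\Sigma_{ij}^2\,\delta_{\lambda_i-\lambda_j}\Big].$$
The measures $\pi_N$ do not depend on $\eta$. Their masses are at most $\mathbb E[\|B\|\|\Sigma\|^2]=O(1)$.

Pass to a subsequence along which $\mathbb E\mathcal R(\hat w)$ tends to its lower limit and $\pi_N$ converges vaguely to a finite measure $\pi_\infty$. All limits in $N$ for the lower bound are taken along this subsequence.

The function $(x\kappa_\eta(x))^2$ is continuous, vanishes at infinity, and is at most $1/4$. As $\eta\downarrow0$ it tends to zero at every $x$, including $x=0$. By dominated convergence,
$$\vartheta(\eta):=\sigma^2\int(x\kappa_\eta(x))^2\pi_\infty(dx)\to0\qquad(\eta\downarrow0).$$

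Now substitute $n_i=b_i-\lambda_i\bar w_i$ on the left side of (14), and put $W_\eta(\lambda)=\lambda A_\eta(\lambda)+C_\eta(\lambda)/\sigma_w^2>0$. Conditional Jensen's inequality and the estimates above give
$$\limsup_N\frac1N\mathbb E\sum_{i:\lambda_i\le\Lambda}\big(A_\eta(\lambda_i)b_i-W_\eta(\lambda_i)\hat w_i\big)^2\le\vartheta(\eta). \tag{15}$$

### 6.3 The optimal error

For $\lambda$ in the open set $\mathcal O=\{\lambda>0:\operatorname{Im}m(\lambda)>0\}$,
$$\min_{f\in\mathbb R}\Big[\sigma_w^2(1-\lambda f)^2+\frac{\sigma^2f^2}{|m|^2}\Big]=\frac{\sigma_w^2}{1+\mathcal S\lambda^2|m|^2}. \tag{16}$$
The minimizer is $f_*=\mathcal S\lambda|m|^2/(1+\mathcal S\lambda^2|m|^2)$. In particular, $R(f)\ge R_*$ for every filter.

Let $0\le\varphi\le1$ be continuous with compact support in $\mathcal O$. Since $\kappa_\eta/\pi$ is the Poisson kernel, $A_\eta(\lambda)\to\lambda\operatorname{Im}m(\lambda)$ uniformly on that support. Hence $W_\eta\ge w_0>0$ there, for a constant $w_0$ and all small $\eta$. With $g_\eta=A_\eta/W_\eta$, Eq. (15) gives
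$$\limsup_N\frac1N\mathbb E\|\varphi(H)(\hat w-g_\eta(H)b)\|^2\le\vartheta(\eta)/w_0^2 .$$
Combine this with (9), (16) and the triangle inequality, and let $\eta\downarrow0$:
$$\liminf_N\frac1N\mathbb E\|\varphi(H)(\bar w-\hat w)\|^2\ge\sigma_w^2\int\frac{\varphi^2\,d\rho}{1+\mathcal S\lambda^2|m|^2}. \tag{17}$$

Let $\Pi_0$ project onto $\ker H$. Since $K^{1/2}X^T\Pi_0=0$, the loss does not involve $\Pi_0\bar w$. Given $X$, that component is centered and independent of $(I-\Pi_0)\bar w$ and $\epsilon$. Thus $\Pi_0\hat w=0$.

The kernel therefore contributes $\sigma_w^2\,\mathbb E\dim\ker H/N$ to the error. By $\operatorname{rank}H\le\operatorname{rank}K$, (A) and (10), this is at least $\sigma_w^2\rho(\{0\})-o(1)$. Because $\varphi(0)=0$, this contribution adds to (17). Letting $\varphi$ increase to one on $\mathcal O$ proves $\liminf\mathbb E\mathcal R(\hat w)\ge R_*$.

Conversely, $\varphi f_*$ is a filter. By convexity, the bracket in (16) is at most $\sigma_w^2$ at $f=\varphi f_*$. Dominated convergence gives $R(\varphi f_*)\to R_*$ as $\varphi$ increases to one. Together with Proposition 1, this completes the proof of Theorem 1. ∎

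## 7 The cost of crosstalk

We now compare $R_*$ with the Bayes error. Write $r=r(\alpha)$, $E_B=\sigma^2+r$ and $\bar u=r/E_B\in(0,1)$. Equation (4) gives
$$\alpha\bar u=1-r/\sigma_w^2,\qquad E_B/(E_B+\alpha\sigma_w^2)=r/\sigma_w^2. \tag{18}$$

**Theorem 2.** Assume (A). For every $\alpha>0$ and $0<\mathcal S<\infty$,
$$r(\alpha)+\Delta\;\le\;R_*\;\le\;r(\alpha/c),\qquad
\Delta=\frac{\alpha E_B\,\bar u^2(1-\bar u)^2\,v}{(\mu_1+2\bar uk_+)^2+vr/\sigma_w^2+2k_+^2/\alpha}. \tag{19}$$
At fixed $\nu$ and $\mathcal S$, $\alpha R_*\to c\sigma^2$ as $\alpha\to\infty$. Hence no smaller constant can replace $c$ in (19) for all $\alpha$.

For exact retrieval, (5) gives $v>0$ at every positive load. At fixed $\alpha$ and $\mathcal S$, the gap $R_*-r$ is of exact order $\beta$ as $\beta\to0$. One simulation in [22] uses $P/M=0.05$. At this load $c\approx1.193$, so for large $\alpha$ the best regulation wastes about 16% of the examples. The quantity $P/c$ has the form of Kish's effective sample size [8].

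### 7.1 Combinations of ridge filters

For $\omega,\omega'>0$, let $\gamma=\alpha\langle u_\omega u_{\omega'}\rangle$. Then $0\le\gamma\le s_\omega<1$. Subtracting two instances of (3) gives
$$(m_{\omega'}-m_\omega)(1-\gamma)=(\omega-\omega')m_\omega m_{\omega'} .$$
Partial fractions and (8) now yield
$$\int\frac{d\rho}{(\lambda+\omega)(\lambda+\omega')}=\frac{m_\omega m_{\omega'}}{1-\gamma},\qquad\int\frac{d\chi}{(\lambda+\omega)(\lambda+\omega')}=\frac\gamma{1-\gamma}.$$
The case $\omega=\omega'$ follows by continuity.

Consider a finite combination $f=\sum_{j\ge1}\theta_j/(\lambda+\omega_j)$ with real coefficients. Write $u_j=u_{\omega_j}$ for $j\ge1$. Add an index $j=0$ with $u_0=0$ and $\theta_0=1-\sum_{j\ge1}\theta_j$. Put $s_j=\alpha\langle u_j\rangle$ and $\gamma_{jl}=\alpha\langle u_ju_l\rangle$.

Since $1-\lambda f=\theta_0+\sum_{j\ge1}\theta_j\omega_j/(\lambda+\omega_j)$, Eq. (6) becomes
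$$R(f)=\sum_{j,l\ge0}\theta_j\theta_l\,\frac{\sigma_w^2(1-s_j)(1-s_l)+\sigma^2\gamma_{jl}}{1-\gamma_{jl}}. \tag{20}$$
Such filters are dense in $C[0,\Lambda]$, and $R$ is continuous in the uniform norm. So $R_*$ is the infimum of (20).

### 7.2 Upper bound

For a single ridge filter, (20) is $[\sigma_w^2(1-s)^2+\sigma^2\gamma]/(1-\gamma)$ with $\gamma=\alpha\langle u^2\rangle$. This expression increases with $\gamma$.

The function $u(k)$ is increasing and $u(k)/k$ is decreasing. Let $\langle\cdot\rangle'$ denote the average under $k\,\nu(dk)/\mu_1$. Two applications of Chebyshev's association inequality give
$$\frac{\langle u^2\rangle}{\mu_1}=\Big\langle u\,\frac uk\Big\rangle'\le\langle u\rangle'\Big\langle\frac uk\Big\rangle'\le\langle k\rangle'\Big(\Big\langle\frac uk\Big\rangle'\Big)^2=\frac{\mu_2\langle u\rangle^2}{\mu_1^3}.$$
Thus $\gamma\le s^2/\alpha'$, where $\alpha'=\alpha/c$. Cauchy–Schwarz also gives $\alpha'\le\alpha_+$.

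Let $r'=r(\alpha')$. By (18) at $\alpha'$,
$$1-r'/\sigma_w^2=\alpha'r'/(\sigma^2+r')\in(0,\min(1,\alpha')).$$
By (10), we can choose $\omega$ so that $s$ equals this number. Then $s^2/\alpha'<1$, and
$$\sigma_w^2(1-s)^2+(\sigma^2+r')s^2/\alpha'=r'(1-s)+r's=r' .$$
The ridge error evaluated at $\gamma=s^2/\alpha'$ is therefore exactly $r'$. This proves $R_*\le r(\alpha/c)$.

### 7.3 Lower bound

Put $d_j=u_j-\bar u$. Expanding and using (18) gives
$$\sigma_w^2(1-s_j)(1-s_l)+E_B\gamma_{jl}-r=\alpha E_B\langle d_jd_l\rangle+\alpha^2\sigma_w^2\langle d_j\rangle\langle d_l\rangle .$$
Because $\sum_j\theta_j=1$, it follows that
$$R(f)-r=\sum_{j,l}\theta_j\theta_l\big[\alpha E_B\langle d_jd_l\rangle+\alpha^2\sigma_w^2\langle d_j\rangle\langle d_l\rangle\big]\sum_{p\ge0}\gamma_{jl}^{\,p}.$$
Each term of this expansion is nonnegative by the Schur product theorem. Define
$$\bar d(k)=\sum_j\theta_jd_j(k),\qquad\zeta(k,k')=\sum_j\theta_jd_j(k)u_j(k').$$
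Keeping both terms with $p=0$ and the first term with $p=1$, we obtain
$$R(f)-r\ge\alpha E_B\operatorname{Var}\bar d+(\alpha E_B+\alpha^2\sigma_w^2)\langle\bar d\rangle^2+\alpha^2E_B\langle\zeta^2\rangle. \tag{21}$$

We next show that $\bar d$ and $\zeta$ cannot both be small. For each $j\ge1$,
$$k'u_j(k)\big(1-u_j(k')\big)=\frac{kk'm_{\omega_j}}{(1+km_{\omega_j})(1+k'm_{\omega_j})}$$
is symmetric in $(k,k')$, and for $j=0$ the left side vanishes. Each such function is therefore orthogonal to $k-k'$. Moreover,
$$\sum_j\theta_ju_j(k)\big(1-u_j(k')\big)=\bar u(1-\bar u)+\bar d(k)-\bar u\,\bar d(k')-\zeta(k,k').$$
Multiplying by $(k-k')k'$ and averaging gives
$$v\bar u(1-\bar u)=\langle\bar d\,\tau\rangle-\langle(k-k')k'\zeta\rangle,\qquad\tau(k)=(1-\bar u)\mu_1k+\bar uk^2-\mu_2. \tag{22}$$

The function $\tau$ has Lipschitz constant at most $\mu_1+2\bar uk_+$ on $[0,k_+]$. Hence
$$\operatorname{Var}\tau\le(\mu_1+2\bar uk_+)^2v,\qquad\langle\tau\rangle=-(1-\bar u)v,\qquad\langle(k-k')^2k'^2\rangle\le2vk_+^2 .$$
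Write $\langle\bar d\,\tau\rangle=\operatorname{Cov}(\bar d,\tau)+\langle\bar d\rangle\langle\tau\rangle$, and apply Cauchy–Schwarz to (22) with the weights in (21). Using (18),
$$v^2\bar u^2(1-\bar u)^2\le(R(f)-r)\,\frac v{\alpha E_B}\Big[(\mu_1+2\bar uk_+)^2+\frac{vr}{\sigma_w^2}+\frac{2k_+^2}\alpha\Big].$$
This proves $R(f)\ge r+\Delta$ when $v>0$. When $v=0$, Eq. (21) suffices.

As $\alpha\to\infty$, we have $\alpha r\to\sigma^2$ and $\alpha\bar u\to1$. Thus $\alpha\Delta\to\sigma^2v/\mu_1^2=\sigma^2(c-1)$. Both bounds in (19), multiplied by $\alpha$, tend to $c\sigma^2$. This completes the proof of Theorem 2. ∎

### 7.4 Comparison with the online student

By Eq. (41) of [22], the optimal online student has limiting excess error $r_{\rm on}$ given by
$$\frac{dr_{\rm on}}{d\alpha}=-\frac{r_{\rm on}^2}{\sigma^2+r_{\rm on}},\qquad r_{\rm on}(0)=\sigma_w^2 .$$

**Corollary 1.** Assume (A) and $v>0$, as holds for exact retrieval at any $\beta>0$. Then $r_{\rm on}<R_*$ in each of the following regimes:

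1. $\mathcal S$ is fixed and $\alpha$ is sufficiently large.
2. $\alpha$ is fixed and $\mathcal S$ is sufficiently small.

*Proof.* Let $x=r/\sigma_w^2$ and $x_o=r_{\rm on}/\sigma_w^2$. Equation (4) and the integrated online equation read
$$\frac1x=1+\mathcal S\big(\alpha-(1-x)\big),\qquad\frac1{x_o}=1+\mathcal S\big(\alpha-\log(1/x_o)\big). \tag{23}$$
Thus $\log(1/x_o)\le\log(1+\alpha\mathcal S)$, and
$$r_{\rm on}-r=\sigma_w^2xx_o\Big(\frac1x-\frac1{x_o}\Big)\le\sigma_w^2xx_o\,\mathcal S\log(1+\alpha\mathcal S).$$
As $\alpha\to\infty$, the right side is $O(\alpha^{-2}\log\alpha)$, whereas $\Delta$ is of order $1/\alpha$. As $\mathcal S\to0$, the right side is $O(\mathcal S^3)$, whereas $\bar u\sim\mathcal S$ makes $\Delta$ of order $\mathcal S^2$. ∎

Theorem 2 also shows that retrieval can hurt. Replaying uniformly random sparse states, with no pattern completion, gives $K\propto G$ and $c=1+\beta$. This is smaller than the constant in (5). For large $\alpha$, the best student trained this way beats the best student trained on exact retrievals.

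## 8 Feedback Replay Policy

The information that loss-based replay discards is still in the synapses when $\beta\le1$. To recover it, clamp the output neuron at one and let graded notebook activity $h$ obey
$$\dot h=U_y-U_xV_xh-\omega J_0h,\qquad h(0)=0,\qquad\omega=1/\mathcal S. \tag{24}$$
The input layer carries the activity $w(t)=V_xh(t)$. One Hebbian update between that layer and the clamped output writes $w(t)$ into the student.

This policy changes the notebook dynamics of [22]: activity is linear, both feedback paths are sign-inverted, and $J_0$ is used with its diagonal. The synaptic matrices are those of (1), and no attractor retrieval is needed. The construction rests on the dual form of ridge regression [16]. Kumaran and McClelland [10] earlier proposed recurrence through stored episodes as a source of generalization.

**Theorem 3.** For any $N,P,M$ and any indices, $w(t)$ converges to $w_\infty=\mathbb E[\bar w\mid\xi,U_x,U_y,V_x,V_y]$. If $g_i$ are the eigenvalues of $G$, then
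$$0\le\mathbb E\mathcal R(w(t))-\mathbb E\mathcal R(w_\infty)\le\frac{\sigma_w^2}N\sum_{g_i>0}e^{-2tg_i/\mathcal S}. \tag{25}$$
In the high-dimensional limit, for almost every sequence of indices,
$$\mathbb E\mathcal R(w_\infty)\to r\big(\alpha/\max(1,\beta)\big).$$
The right side of (25) converges to a quantity that is at most $\alpha\sigma_w^2e^{-2t(1-\sqrt\beta)^2/\mathcal S}$ and that vanishes as $t\to\infty$, also when $\beta=1$.

For $\beta\le1$, the approximation in Eq. (102) of [22] thus becomes an equality under this policy, with no stopping rule. Since $\log(1/x)>1-x$ on $(0,1)$, Eq. (23) gives $r<r_{\rm on}$. Feedback replay at these loads therefore beats the online student for every $\alpha$ and $\mathcal S$.

### 8.1 Equilibrium and relaxation

Write $G=Q\Gamma Q^T$, where $\Gamma$ is positive diagonal and $Q$ has $p=\operatorname{rank}G$ orthonormal columns. Put
$$X'=XQ,\qquad y'=Q^Ty,\qquad A=X'^TX'+\omega I .$$
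The pair $(X',y')$ has the law of $p$ independent examples from the teacher. Since $\Xi=\Xi QQ^T$, all synapses are functions of $(\xi,X',y')$.

Define $z$ by $\Xi^Th/D=Qz$. Then (24) implies
$$\dot z=\Gamma(y'-Az),\qquad w=X'z .$$
For $e=z-A^{-1}y'$, the solution is
$$A^{1/2}e(t)=-\exp\big(-tA^{1/2}\Gamma A^{1/2}\big)A^{-1/2}y'. \tag{26}$$
Hence $w(t)\to X'A^{-1}y'=\mathbb E[\bar w\mid X',y']$. The crosstalk $\Gamma$ has dropped out of the limit. This limit is a function of the synapses, so it is also the posterior mean given the synapses.

By the orthogonality of conditional expectation, the difference in (25) equals $\mathbb E\|X'e\|^2/N$. This is at most $\mathbb E[e^TAe]/N$. Given $X'$, we have $A^{-1/2}y'\sim\mathcal N(0,\sigma_w^2I)$, so (26) gives
$$\mathbb E[e^TAe\mid X']=\sigma_w^2\operatorname{tr}\exp\big(-2tA^{1/2}\Gamma A^{1/2}\big).$$
The matrix $A^{1/2}\Gamma A^{1/2}$ has the same eigenvalues as $\Gamma^{1/2}A\Gamma^{1/2}\succeq\omega\Gamma$. This proves (25).

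Lemma 1 gives $p/N\to\alpha/\max(1,\beta)$, so (4) gives the limiting error. The same lemma shows that the right side of (25) converges to $\alpha\sigma_w^2\int_{g>0}e^{-2tg/\mathcal S}\,\mathrm{MP}_\beta(dg)$. The lower bulk edge gives the exponential bound, and dominated convergence gives the last claim. ∎

### 8.2 Regulation without knowledge of the SNR

The gain $\omega$ can be read from the synapses by a moment estimator in the manner of Dicker [5]. The vector $V_xU_y=XGy$ is the initial velocity of the input layer. It is also the vector $b$ for $K=G$.

Expanding (3) and (8) at infinity gives $\int\lambda^2d\rho=\alpha^2\mu_1^2+\alpha\mu_2$ and $\int d\chi=\alpha\mu_2$. For $K=G$ we have $\mu_1=1$ and $\mu_2=1+\beta$. The argument of Proposition 1 then gives, in probability,
$$\hat\sigma_w^2:=\frac{\|V_xU_y\|^2/N-\alpha(1+\beta)}{\alpha^2}\to\sigma_w^2 .$$
Set $\hat\omega=(1-\hat\sigma_w^2)/\hat\sigma_w^2$, or $\hat\omega=1$ if $\hat\sigma_w^2\notin(0,1)$.

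The equilibrium at gain $\omega$ equals $(X'X'^T+\omega)^{-1}X'y'$. Using $\hat\omega$ moves it by at most $|\hat\omega-\omega|\,\|X'y'\|/(\omega\hat\omega)$, which is $o(\sqrt N)$ in probability. The equilibrium excess error therefore converges in probability to $r(\alpha/\max(1,\beta))$, without prior knowledge of $\mathcal S$.

## 9 Comparison with past theoretical results

For uncorrupted examples, Ali, Kolter and Tibshirani [3] proved that optimally stopped gradient flow has excess error at most 1.2147 times the Bayes value. Wu et al. [23] extended constant-factor comparisons with ridge regression to anisotropic problems. These results assume $K=I$. For the Hebbian notebook, Theorem 2 shows that the ratio to the Bayes excess error tends to $(1+5\beta+\beta^2)/(1+\beta)$ as $\alpha\to\infty$, even for the best loss-based rule.

Ridge regression with sketched, weighted or correlated samples has been analyzed by Liu and Dobriban [13], Du and Patil [6], and Atanasov, Zavatone-Veth and Pehlevan [4]. The single-ridge case of (20) is contained in [4], and we do not claim it as new.

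Recent work finds optimal estimators within the class of spectral filters, for unweighted samples [11, 14, 20]. Sridhar, Pilanci and Özgür [19] give lower bounds for recovering a fixed least-squares solution from a Gaussian sketch. To our knowledge, the exact optimum over all estimators based on a weighted loss (Theorem 1), the bounds of Theorem 2, and the comparison in Corollary 1 are new. Theorem 3 uses classical tools. Its contribution is to show that the Hebbian synapses suffice for Bayes-optimal generalization.

Our lower bounds do not cover rules that use individual reactivations beyond their batch loss, or that choose reactivations according to their content. Exact retrieval is an idealization inherited from [22], and other retrieval dynamics are covered only when their $K$ satisfies (A). We have analyzed generalization error only, not memory error.
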